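\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\allowdisplaybreaks

\title{Sharp Entropy Bounds for Group Testing with \\ Non-identical Infection Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study zero-error adaptive group testing of individuals who are defective independently, with known probabilities $p_i\le 1/2$ that may all differ. Doger and Ulukus showed that fewer than $H(\bm X)+3\mu+1$ tests suffice on average, where $H(\bm X)$ is the entropy and $\mu$ is the expected number of defectives. We determine the best constants in this bound. We give a nested algorithm that uses fewer than $H(\bm X)+c^*\mu+1$ tests on average for every such population, where $c^*=0.10624\ldots$, and we show that no adaptive algorithm can lower either the coefficient $c^*$ or the additive term $1$. We also show that the best coefficient is exactly $1$ when the joint distribution of the infections is arbitrary.
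\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman's proposal \cite{dorfman} to screen blood samples in pools. A pool tests positive exactly when it contains a defective item, so a single negative result clears all of its members. The task is to classify a whole population with as few tests as possible.

In adaptive testing, each pool may be chosen in the light of the earlier results. A result carries at most one bit. Hence, if the vector $\bm X$ of infection statuses is random, every zero-error algorithm needs at least $H(\bm X)$ tests on average. We refer to \cite{survey} for an overview of the models and of the main results.

When each individual has his or her own probability of infection, the known upper bounds exceed $H(\bm X)$ by at least a constant multiple of the expected number of defectives $\mu$. This paper finds the smallest multiple that is valid for all populations, together with the smallest additive term.

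\subsection{Related Works}
For independent items with non-identical probabilities, Li et al.\ \cite{li} proved that the expected number of tests $\mathbb E[T]$ can be kept below $2H(\bm X)+6\mu$. Kealy et al.\ \cite{kealy} removed the factor $2$ from the entropy by binning items of similar probability and discarding those of very small probability. The work closest to ours is that of Doger and Ulukus \cite{du}. They form sets greedily, search each contaminated set with a source-coding tree, and return unresolved items to the population as in \cite{hwang72}. Their main theorem gives $\mathbb E[T]<H(\bm X)+3\mu+1$, and $\mathbb E[T]<H(\bm X)+2\mu+1$ in the i.i.d.\ case. To our knowledge, the first of these is the best published bound for non-identical probabilities. For a fixed order of the items, an optimal nested algorithm can be computed by dynamic programming \cite{kurtz}, but this does not bound its distance from the entropy.

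More is known for i.i.d.\ items. Ungar \cite{ungar} proved that individual testing is optimal above the cutoff $(3-\sqrt5)/2$, and that testing pairs does better below it. Nested algorithms, introduced in \cite{sobel}, are closely tied to run-length codes \cite{golomb,wolf}. Zaman and Pippenger \cite{zp} analyzed the best nested algorithm for small prevalence. Aldridge \cite{aldridge} obtained more than $0.95$ bits per test for every prevalence up to $1/2$, in the limit of a large population. These analyses use a single group size that is matched to the common probability.

Nikpey et al.\ \cite{nikpey} considered arbitrary joint distributions. They bound the number of tests in terms of $H(\bm X)$ and $\mu$, and obtain $O(H(\bm X)+\mu)$ when the number of defectives is concentrated.

\subsection{Our Contributions}
Let $h$ be the binary entropy function in bits, and put
\begin{align}
p^*=\frac{3-\sqrt5}{2},\qquad c^*=\frac{1-h(p^*)}{p^*}=0.10624\ldots \label{constants}
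\end{align}
Our main result, Theorem~\ref{thm:main}, is that
\begin{align}
\mathbb E[T]<H(\bm X)+c^*\mu+1 \label{headline}
\end{align}
for every finite population of independent items with $p_i\le1/2$. The coefficient of $\mu$ is about $28$ times smaller than in \cite{du}. Theorem~\ref{thm:opt} shows that both constants in \eqref{headline} are optimal among all adaptive algorithms. It is a short consequence of Ungar's theorem, and the work lies in the upper bound. That bound says that no mixture of probabilities costs more per expected defective than an i.i.d.\ population at Ungar's cutoff, apart from one test in total.

Theorem~\ref{thm:dep} removes the independence assumption. It gives $H(\bm X)+\mu+1$ for every joint distribution, again with optimal constants. It also gives $H(\bm X)+0.15\mu+1$ for a class of positively dependent distributions; we do not claim that $0.15$ is optimal.

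Our algorithm keeps the recursive structure of \cite{du,hwang72}, but it does not form saturated sets. It builds one search tree for the whole remaining list, guided by an integer counter. The counter splits the cost of the tree exactly into a charge for each item, so that no sets, bins or scales have to be paid for separately. The rounding at the end of the list is paid only once in the entire run.

Several ingredients are classical. The counter is the number of free nodes in the canonical construction of a prefix code \cite{schwartz}, and for equal probabilities it produces a Golomb-type code \cite{golomb}. Keeping the length of each leaf within a well-placed factor-two window around its probability is the idea behind Gallager's constant $0.086$ \cite{gallager}. The pairwise step that we use for intermediate probabilities is studied in \cite{ungar,yao,malinovsky}.

\section{System Model}
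The population is a finite set $\mathcal P$. Item $i$ has status $X_i\in\{0,1\}$, with $\mathbb P(X_i=1)=p_i\in(0,1)$ and $q_i=1-p_i$. The statuses are independent, except in Section~\ref{ssec:dep}. Thus $\mu=\sum_i p_i$ and $H(\bm X)=\sum_i h(p_i)$. An algorithm knows the distribution, chooses its pools adaptively, and must recover $\bm X$ without error. We write $T$ for its number of tests.

Logarithms are to base $2$. We use the binary divergence
\begin{align}
D(p\|r)=p\log\frac pr+(1-p)\log\frac{1-p}{1-r},
\end{align}
which is jointly convex in $(p,r)$ \cite{cover}. A \emph{dyadic interval} is a subinterval of $[0,1)$ of the form $[a2^{-\ell},(a+1)2^{-\ell})$, with integers $a,\ell\ge0$.

\begin{definition}
Item $i$ is light if $p_i<2/9$, medium if $2/9\le p_i<p^*$, and heavy if $p_i\ge p^*$.
\end{definition}

The number of tests that we will allow for an item of probability $p$ is
\begin{align}
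f(p)=\begin{cases}
h(p)+c^*p, & p<2/9,\\[2pt]
p+\dfrac1{2-p}, & 2/9\le p<p^*,\\[6pt]
1, & p\ge p^*.
\end{cases} \label{fdef}
\end{align}

\section{Algorithms and Analysis}
\subsection{Counter Based Nested Algorithm}
The algorithm treats the heavy, medium and light items in turn. Ties between probabilities are broken by a fixed order.
\begin{enumerate}
\item \label{s:heavy} Test each heavy item by itself.

\item \label{s:pair} While two or more medium items are unclassified, take the two of smallest probability, $x$ and $y$ with $p_x\le p_y$, and test them together.
\begin{enumerate}
\item If the result is negative, both are defectless.
\item Otherwise test $x$. If $x$ is defectless, then $y$ is defective. If $x$ is defective, then $y$ remains unclassified.
\end{enumerate}
At most one medium item is left. If there is one, we call it the \emph{spare} item and denote it by $z$.

\item \label{s:counter} Begin a \emph{round}. Number the unclassified light items so that $p_1\ge\dots\ge p_n$, where $n=0$ is allowed. The list of the round is $1,\dots,n$, followed by $z$ if it exists. The \emph{outcome} $J$ of the round is the first defective in the list, or ``none''.

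Put $r_0=1$ and $\ell_0=0$. For $j=1,\dots,n$, let $k_j\ge0$ be the least integer such that $2^{k_j}r_{j-1}p_j\ge 8/11$, and put
\begin{align}
m_j=2^{k_j}r_{j-1},\quad r_j=m_j-1,\quad \ell_j=\ell_{j-1}+k_j. \label{counter}
\end{align}
We call $m_j$ the \emph{counter} of item $j$. Lay intervals $I_1,\dots,I_n$ of lengths $2^{-\ell_1},\dots,2^{-\ell_n}$ side by side, starting at $0$.

\item \label{s:tail} Let $K$ be the length of the uncovered part of $[0,1)$, and let $e=\lceil\log(1/K)\rceil$ and $U=[1-2^{-e},1)$.
\begin{enumerate}
\item \label{t:a} If there is no spare item, give $U$ to ``none''.
\item \label{t:b} If $z$ exists and $K<\frac32 2^{-e}$, give the left half of $U$ to $z$ and the right half to ``none''.
\item \label{t:c} If $z$ exists and $K\ge\frac32 2^{-e}$, give $U$ to ``none'', and give $z$ the interval of length $2^{-e-1}$ immediately to the left of $U$.
\end{enumerate}

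\item \label{s:bisect} Start with $W=[0,1)$. While $W$ contains more than one assigned interval, do the following.
\begin{enumerate}
\item If all of them lie in one half of $W$, replace $W$ by that half.
\item Otherwise test together the items whose intervals lie in the left half of $W$. Keep the left half if the result is positive, and the right half if it is negative.
\end{enumerate}
The one interval left in $W$ identifies $J$.

\item \label{s:repeat} If $J$ is a light item, classify it as defective and its predecessors in the list as defectless, and go back to step~\ref{s:counter}. Otherwise all statuses are known, and we stop.
\end{enumerate}

Once the items are sorted, preparing a round takes $O(|\mathcal P|+\log(1/\min_i p_i))$ arithmetic operations.

\subsection{Example Run}
Suppose that the light items have probabilities $0.2$, $0.2$, $0.15$, $0.1$, that there is a spare item $z$, and that only item $3$ is defective. The counters are $4,6,5,8$, and the intervals are $[0,\frac14)$, $[\frac14,\frac38)$, $[\frac38,\frac12)$, $[\frac12,\frac9{16})$. Here $K=7/16$ and $e=2$, so $z$ receives $[\frac58,\frac34)$ and ``none'' receives $[\frac34,1)$.

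The pool $\{1,2,3\}$ is positive, and then $\{1\}$ and $\{2\}$ are negative. This identifies item $3$. In the second round the list is $4,z$, and one negative test of $\{4,z\}$ ends the run. The three tests of the first round can be written as
\begin{align}
3=\log\tfrac43+\log\tfrac65+\log5,
\end{align}
with one term for each classified item, depending only on its counter and its status. Lemma~\ref{lem:charge} shows that this is always possible.

\subsection{Searching a List}
We first verify step~\ref{s:bisect} for general intervals.

\begin{lemma}\label{lem:search}
Let $J$ be the first defective in an ordered list, or ``none''. Suppose that the possible values of $J$ are given disjoint dyadic intervals, placed from left to right in the order of the list, with ``none'' last. Then step~\ref{s:bisect} finds $J$ with at most $\log(1/|I_J|)$ tests, and all test results are functions of $J$.
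\end{lemma}

\begin{Proof}
We show that the dyadic interval $W$ always contains $I_J$. If $W$ contains several assigned intervals, then each lies in one half of $W$, because it is a proper dyadic subinterval. A test is made only when both halves are occupied, and then the interval of ``none'' is not in the left half.

If $I_J$ is in the left half, the pool contains $J$ and is positive. If $I_J$ is in the right half, all members of the pool precede $J$, so the pool is negative. Hence the result is determined by $J$, and the correct half is kept. Each test halves $W$, and $|W|\ge|I_J|$ throughout.
\end{Proof}

A round therefore reveals nothing about the items that follow $J$. The next lemma shows that our intervals satisfy the hypothesis of Lemma~\ref{lem:search}, and that the counter tracks $1/p_j$.

\begin{lemma}\label{lem:counter}
Let $1/2\ge p_1\ge\dots\ge p_n>0$. Then $m_j\ge2$ and
\begin{align}
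\frac8{11}\le m_jp_j<\frac{16}{11} \label{window}
\end{align}
for all $j$. The intervals in steps~\ref{s:counter} and~\ref{s:tail} are disjoint dyadic intervals in the required order, and the length left uncovered by $I_1,\dots,I_j$ is $K_j=r_j2^{-\ell_j}>0$.
\end{lemma}

\begin{Proof}
The lower bound in \eqref{window} is the definition of $k_j$. It forces $m_j\ge2$, so $r_j\ge1$. If $k_j\ge1$, the upper bound follows from the minimality of $k_j$. If $k_j=0$, then $j\ge2$ and $m_jp_j<m_{j-1}p_{j-1}$, so the upper bound follows by induction.

We have $K_0=1$. By induction and \eqref{counter},
\begin{align}
K_{j-1}=m_j2^{-\ell_j},\qquad K_j=(m_j-1)2^{-\ell_j}. \label{kraft}
\end{align}
The left endpoint $1-K_{j-1}$ of $I_j$ is thus a multiple of $2^{-\ell_j}$, so $I_j$ is dyadic. The intervals of step~\ref{s:tail} are dyadic by construction. They fit into the uncovered part because $K\ge2^{-e}$, and because $K\ge\frac322^{-e}$ in case~\ref{t:c}.
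\end{Proof}

When a light item is classified, let $m$ be its counter in that round. We \emph{charge} the item $\log m$ if it is defective, and $\log\frac m{m-1}$ if it is defectless.

\begin{lemma}\label{lem:charge}
The total number of tests in all rounds is at most the sum of the charges plus a remainder $R$. In terms of the values $K$ and $e$ of the last round, and $\tau=e-\log(1/K)\in[0,1)$,
\begin{align}
R=\begin{cases}
\tau<1, & \text{in case~\ref{t:a}},\\
\tau+1<1+\log\frac32, & \text{in case~\ref{t:b}},\\
\tau+X_z<1+X_z, & \text{in case~\ref{t:c}}.
\end{cases} \label{remainder}
\end{align}
\end{lemma}

\begin{Proof}
By \eqref{kraft}, $K_j/K_{j-1}=(m_j-1)/m_j$ and $2^{-\ell_j}=K_{j-1}/m_j$. Therefore
\begin{align}
\ell_j&=\sum_{i<j}\log\frac{m_i}{m_i-1}+\log m_j, \label{hit}\\
\log\frac1K&=\sum_{i\le n}\log\frac{m_i}{m_i-1}. \label{miss}
\end{align}
A round whose outcome is the light item $j$ uses at most $\ell_j$ tests by Lemma~\ref{lem:search}. By \eqref{hit}, this is exactly the sum of the charges made in that round.

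Only the last round has a different outcome. Its charges add up to $\log(1/K)=e-\tau$ by \eqref{miss}. It uses at most $e$, $e+1$ and $e+X_z$ tests in the three cases, respectively. Finally, $K=2^{\tau-e}$, so case~\ref{t:b} requires $\tau<\log\frac32$.
\end{Proof}

\section{Bounds}
\subsection{Light Items}
An item with probability $p$ and counter $m$ has expected charge
\begin{align}
p\log m+(1-p)\log\frac m{m-1}=h(p)+D\!\left(p\,\middle\|\,\frac1m\right). \label{expcharge}
\end{align}
We thus have to bound the ratio $d(p,r)=D(p\|r)/p$ at $r=1/m$. Convexity reduces this to a few evaluations.

\begin{lemma}\label{lem:scale}
If $0<p\le s\le4/11$ and $8/11\le mp\le16/11$, then
\begin{align}
d\!\left(p,\frac1m\right)\le\max\left\{d\!\left(s,\frac{11s}8\right),\,d\!\left(s,\frac{11s}{16}\right)\right\}.
\end{align}
\end{lemma}

\begin{Proof}
Since $1/m\in[11p/16,11p/8]$ and $D(p\|r)$ is convex in $r$, we have $d(p,1/m)\le d(p,ap)$ for $a=11/8$ or for $a=11/16$. For either value of $a$, the function $u\mapsto D(u\|au)$ is convex on $[0,s]$ and vanishes at $0$. Hence $D(u\|au)/u$ is nondecreasing, and $d(p,ap)\le d(s,as)$.
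\end{Proof}

\begin{lemma}\label{lem:light}
In every round, each light item satisfies $D(p_j\|1/m_j)\le c^*p_j$.
\end{lemma}

\begin{Proof}
Direct evaluation gives
\begin{align}
d(\tfrac2{11},\tfrac14)&=\log\tfrac8{11}+\tfrac92\log\tfrac{12}{11}<0.1055, \label{n1}\\
d(\tfrac2{11},\tfrac18)&=\log\tfrac{16}{11}+\tfrac92\log\tfrac{72}{77}<0.1048, \label{n2}\\
d(\tfrac29,\tfrac14)&=\log\tfrac89+\tfrac72\log\tfrac{28}{27}<0.014, \label{n3}\\
d(\tfrac29,\tfrac16)&=\log\tfrac43+\tfrac72\log\tfrac{14}{15}<0.067. \label{n4}
\end{align}
All four values are below $c^*$. If $p_j\le2/11$, the claim follows from \eqref{window}, \eqref{n1}, \eqref{n2} and Lemma~\ref{lem:scale} with $s=2/11$.

Now let $2/11<p_j<2/9$. By \eqref{window}, $m_j>36/11$, so $m_j\ge4$. The items $1,\dots,j$ all have probability above $2/11$. Up to item $j$, therefore, a value of the counter is doubled only if it is at most $3$. The counter increases in no other way, so $m_j\le6$.

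It follows that $(p_j,1/m_j)$ lies in the rectangle $[\frac2{11},\frac29]\times[\frac16,\frac14]$. The function $D(p\|r)-c^*p$ is jointly convex, so it suffices to check that it is negative at the four corners. Three corners are covered by \eqref{n1}, \eqref{n3} and \eqref{n4}. The corner $(\frac2{11},\frac16)$ is covered by \eqref{n1}, \eqref{n2} and convexity in $r$.
\end{Proof}

\subsection{Medium and Heavy Items}
Step~\ref{s:pair} takes the medium items in increasing order of probability, which is the opposite of the order used for light items. The following lemma is the reason.

\begin{lemma}\label{lem:pair}
The expected number of tests in step~\ref{s:pair} is at most the expected sum of $f(p_i)$ over the items that this step classifies. Moreover, the items that it leaves unclassified are still independent with their prior probabilities, given its results.
\end{lemma}

\begin{Proof}
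Consider one iteration, and assume inductively that the unclassified items have their prior distribution. The iteration uses $2-q_xq_y$ tests on average. It always classifies $x$, and it classifies $y$ exactly when $X_x=0$. If $X_x=1$, both results are positive whatever $X_y$ is, so the inductive assumption is preserved.

For medium items, $f(p_i)=1-q_i+1/(1+q_i)$. Hence
\begin{align}
&f(p_x)+q_xf(p_y)-(2-q_xq_y)\nonumber\\
&\qquad=q_x\left(\frac1{1+q_y}-\frac1{1+q_x}\right)\ge0,
\end{align}
because $q_y\le q_x$. Summing over the iterations completes the proof.
\end{Proof}

\begin{lemma}\label{lem:envelope}
We have $f(p)\le h(p)+c^*p$ for $0<p\le1/2$.
\end{lemma}

\begin{Proof}
The function $g(p)=h(p)+c^*p$ is concave and increasing on $(0,1/2]$, and $g(p^*)=1$. This settles the heavy range, and the light range holds by definition.

On $[2/9,p^*]$, the function $p+1/(2-p)$ is convex, so it is enough to compare it with $g$ at the endpoints. At $p^*$ it equals $1$, since $(1-p^*)(2-p^*)=1$. At $2/9$ it equals $113/144<0.785$, whereas $g(2/9)>0.787$.
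\end{Proof}

\subsection{Upper Bound on the Total Number of Tests}
Recall that the bounds to be improved are $H(\bm X)+3\mu+1$ in general and $H(\bm X)+2\mu+1$ for i.i.d.\ items \cite{du}.

\begin{theorem}\label{thm:main}
For every finite population of independent items, the counter based nested algorithm recovers $\bm X$ without error and satisfies
\begin{align}
\mathbb E[T]<\sum_{i\in\mathcal P}f(p_i)+1. \label{refined}
\end{align}
In particular, if $p_i\le1/2$ for all $i$, then
\begin{align}
\mathbb E[T]<H(\bm X)+c^*\mu+1. \label{main}
\end{align}
\end{theorem}

\begin{Proof}
Correctness follows from the description of steps~\ref{s:heavy} and~\ref{s:pair} and from Lemmas~\ref{lem:search} and~\ref{lem:counter}. Step~\ref{s:heavy} costs exactly $f(p_i)$ for each heavy item. By Lemma~\ref{lem:pair}, step~\ref{s:pair} costs on average at most the expected sum of $f(p_i)$ over the medium items other than the spare one.

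Condition on the results of these two steps, which determine the spare item if there is one. Each light item $i$ is charged once. The round in which this happens begins just after the last defective that precedes $i$ in the sorted order, or at the first light item if there is no such defective. The counter of $i$ in that round is therefore a function of the statuses of the earlier light items, and it is independent of $X_i$. By \eqref{expcharge} and Lemma~\ref{lem:light}, the expected charge of $i$ is at most $h(p_i)+c^*p_i=f(p_i)$.

It remains to bound the remainder $R$ of Lemma~\ref{lem:charge}. If there is no spare item, then $R<1$. If there is one, then the case that occurs in the last round is determined by the light items, and so it is independent of $X_z$. By \eqref{remainder}, the conditional mean of $R$ is less than
\begin{align}
1+\max\{\log\tfrac32,\,p_z\}<1+\tfrac{113}{144}\le1+f(p_z).
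\end{align}
The allowance $f(p_z)$ was not used in step~\ref{s:pair}, so adding all the contributions gives \eqref{refined}. Lemma~\ref{lem:envelope} then gives \eqref{main}.
\end{Proof}

\subsection{Optimality of the Constants}
We use the following theorem of Ungar \cite{ungar}: if $N$ items are defective independently with a common probability $p>p^*$, then every zero-error adaptive algorithm has
\begin{align}
\mathbb E[T]\ge N. \label{ungarbound}
\end{align}
For a fixed deterministic algorithm, $\mathbb E[T]$ is a polynomial in $p$. Thus \eqref{ungarbound} also holds at $p=p^*$, and by averaging it holds for randomized algorithms.

\begin{theorem}\label{thm:opt}
Let $c$ and $b$ be constants such that every i.i.d.\ population with $p<1/2$ has a zero-error algorithm with $\mathbb E[T]\le H(\bm X)+c\mu+b$. Then $c\ge c^*$ and $b\ge1$. The conclusion $c\ge c^*$ remains true if $b$ is replaced by any term that is $o(\mu)$.
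\end{theorem}

\begin{Proof}
For $N$ items with $p=p^*$, \eqref{ungarbound} gives $\mathbb E[T]\ge N=H(\bm X)+c^*\mu$. Letting $N\to\infty$ shows that $c\ge c^*$. A single item needs one test, while $h(p)+cp\to0$ as $p\to0$. Hence $b\ge1$.
\end{Proof}

Two other forms of the question are settled in the same way. The second extends the rate guarantee of \cite{aldridge} to finite populations with non-identical probabilities.

\begin{corollary}\label{cor:forms}
Let the items be independent.
\begin{enumerate}
\item[(a)] If $p^*\le\rho<1$ and $p_i\le\rho$ for all $i$, then $\mathbb E[T]<H(\bm X)+c(\rho)\mu+1$, where
\begin{align}
c(\rho)=\max\left\{c^*,\,\frac{1-h(\rho)}{\rho}\right\}.
\end{align}
\item[(b)] If $p_i\le1/2$ for all $i$, then
\begin{align}
\mathbb E[T]<\frac{H(\bm X)}{h(p^*)}+1,\qquad \frac1{h(p^*)}=1.0422\ldots
\end{align}
\end{enumerate}
No adaptive algorithm can lower $c(\rho)$ in (a) or $1/h(p^*)$ in (b).
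\end{corollary}

\begin{Proof}
The concave function $h(p)+c(\rho)p$ is at least $1$ at $p^*$ and at $\rho$, and hence on $[p^*,\rho]$. Together with Lemma~\ref{lem:envelope} and \eqref{refined}, this proves (a).

For $p\le p^*$, concavity gives $p\le p^*h(p)/h(p^*)$, and so $f(p)\le h(p)+c^*p\le h(p)/h(p^*)$. For $p^*\le p\le1/2$, we have $f(p)=1\le h(p)/h(p^*)$. Now (b) follows from \eqref{refined}.

For optimality, apply \eqref{ungarbound} with $p=p^*$, and in (a) also with $p=\rho$, and let $N\to\infty$.
\end{Proof}

\subsection{Dependent Infections}\label{ssec:dep}
Now let $\bm X$ have an arbitrary known distribution, with joint entropy $H(\bm X)$ and $\mu=\sum_i\mathbb E[X_i]$. Recovery is required for every vector of positive probability.

Call the distribution \emph{positively dependent} if it has full support and
\begin{align}
\mathbb P(X_i=1\mid\sigma,X_j=0)\le\mathbb P(X_i=1\mid\sigma)\le\tfrac12 \label{posdep}
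\end{align}
whenever $\sigma$ fixes the statuses of some set of items and $i,j$ are distinct items outside that set. We require the second inequality also when $i$ is the only item outside the set. An example is a population that is i.i.d.\ given a random prevalence in $(0,1/2]$.

\begin{theorem}\label{thm:dep}
\mbox{}
\begin{enumerate}
\item[(a)] For every distribution there is a zero-error algorithm that, when $\bm X=\bm x$, uses fewer than
\begin{align}
\log\frac1{\mathbb P(\bm X=\bm x)}+\sum_ix_i+1 \label{pointwise}
\end{align}
tests. Hence $\mathbb E[T]<H(\bm X)+\mu+1$. Neither the coefficient of $\mu$ nor the additive term can be lowered.
\item[(b)] For every positively dependent distribution there is a zero-error algorithm with $\mathbb E[T]<H(\bm X)+0.15\mu+1$.
\end{enumerate}
\end{theorem}

\begin{Proof}
Both algorithms work in rounds on all unclassified items, with no spare item, until the outcome is ``none''. Within a round, probabilities are conditioned on the statuses classified so far. By Lemma~\ref{lem:search}, the earlier tests have revealed nothing more. We order the list greedily: item $j$ is chosen among the items not yet listed so as to maximize
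\begin{align}
w_j=\mathbb P(X_1=\dots=X_{j-1}=0,\,X_j=1).
\end{align}

(a) We have
\begin{align}
w_{j+1}\le\mathbb P(X_1=\dots=X_{j-1}=0,\,X_{j+1}=1)\le w_j.
\end{align}
Give each item with $w_j>0$ an interval of Shannon length $2^{-\lceil\log(1/w_j)\rceil}$, and lay these side by side from $0$. They are dyadic because their lengths are nonincreasing powers of two.

Let $w_0$ be the probability of ``none''. The intervals so far cover a length of at most $1-w_0$. If $w_0>0$, we can therefore give ``none'' the interval of length $2^{-\lceil\log(1/w_0)\rceil}$ that ends at $1$.

By Lemma~\ref{lem:search}, a round whose outcome has probability $w$ uses fewer than $\log(1/w)+1$ tests. There are $\sum_ix_i+1$ rounds, and the product of the probabilities of their outcomes is $\mathbb P(\bm X=\bm x)$. This proves \eqref{pointwise}. The coefficient of $\mu$ is optimal by \eqref{ungarbound}, since $(1-h(p))/p\to1$ as $p\to1$. The additive term is optimal by Theorem~\ref{thm:opt}.

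(b) Let $\pi_j=\mathbb P(X_j=1\mid X_1=\dots=X_{j-1}=0)$. The greedy choice also maximizes $\pi_j$, so \eqref{posdep} gives $1/2\ge\pi_1\ge\pi_2\ge\cdots$. Run steps~\ref{s:counter}--\ref{s:repeat} with $\pi_j$ in place of $p_j$, treating every item as light. Lemmas~\ref{lem:counter} and~\ref{lem:charge} apply, with $R<1$.

We claim that $D(\pi_j\|1/m_j)\le0.15\pi_j$. We have
\begin{align}
d(\tfrac4{11},\tfrac12)&=\log\tfrac8{11}+\tfrac74\log\tfrac{14}{11}<0.1495, \label{n5}\\
d(\tfrac4{11},\tfrac14)&=\log\tfrac{16}{11}+\tfrac74\log\tfrac{28}{33}<0.126.
\end{align}
For $\pi_j\le4/11$, the claim follows from Lemma~\ref{lem:scale} with $s=4/11$. For $\pi_j>4/11$, the counter is doubled only from $1$ to $2$ up to item $j$, so $m_j=2$. The claim then follows from \eqref{n5}, because $d(\pi,\frac12)=(1-h(\pi))/\pi$ is decreasing on $(0,1/2]$.

Finally, list all items in the order in which they are classified. The identity of the $t$th item, its counter and its value $\pi_{(t)}$ are functions of the first $t-1$ statuses in this order. Moreover, $\pi_{(t)}$ is its probability of being defective given those statuses. The sequence of statuses is in bijection with $\bm X$, so the chain rule gives $\mathbb E\sum_th(\pi_{(t)})=H(\bm X)$. Also, $\mathbb E\sum_t\pi_{(t)}=\mu$. Summing \eqref{expcharge} over $t$ and adding $R<1$ proves (b).
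\end{Proof}

By Theorem~\ref{thm:opt}, the best coefficient in part (b) lies between $c^*$ and $0.15$. We leave its exact value open.

\section{Numerical Results}
The numbers in this section are evaluations of the bounds, not simulations. First take a population with $100$ items at each of the probabilities $0.01$, $0.05$, $0.1$, $0.2$ and $0.3$. Then $\mu=66$ and $H(\bm X)=243.94$. The bound of \cite{du} is $442.94$ tests. The bound \eqref{main} is $251.95$ tests, and \eqref{refined} is $249.46$ tests.

Table~\ref{tab} considers $100$ i.i.d.\ items. For such populations the expected cost of the optimal nested algorithm can be computed, and we quote it from \cite{ma}. The exact i.i.d.\ analyses of \cite{zp,aldridge} can be more precise than \eqref{refined} at a particular prevalence. Theorem~\ref{thm:main}, in contrast, holds for every population size and every mixture of probabilities.

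\begin{table}[h]
\centering
\caption{Expected number of tests for $100$ i.i.d.\ items.}
\label{tab}
\begin{tabular}{c|cccc}
$p$ & $H(\bm X)$ & Optimal nested & Bound \eqref{refined} & $H(\bm X)+2\mu+1$\\
\hline
$0.001$ & $1.14$ & $1.77$ & $2.15$ & $2.34$\\
$0.01$ & $8.08$ & $8.32$ & $9.19$ & $11.08$\\
$0.1$ & $46.90$ & $47.38$ & $48.96$ & $67.90$\\
$0.2$ & $72.19$ & $72.88$ & $75.32$ & $113.19$\\
$0.3$ & $88.13$ & $88.89$ & $89.82$ & $149.13$\\
$0.38$ & $95.80$ & $99.73$ & $100.73$ & $172.80$
\end{tabular}
\end{table}

\end{document}
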